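# A Sharp Rank Transition for Maximum A Posteriori Inference of Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Palmer, and DeFord proposed estimating the probability matrix of a random dot product graph by maximizing a trace-penalized Bernoulli likelihood over the semidefinite cone. They conjectured that the penalty can reduce the rank to $O(\log n)$, and they left open the consistency of the unmodified program. We show that the program has a sharp phase transition at an explicit penalty $C_*$, determined by the Fisher information of the edges. We assume that the edge probabilities have a common order and that the average degree $\Delta$ grows faster than $\log^4 n$. Above $C_*$, the solution is unique, its rank is at most a constant times the effective latent dimension, and it recovers all edge probabilities and latent vectors uniformly. No eigengap or lower bound on the nonzero eigenvalues is needed, and in sparse graphs the latent space may be infinite-dimensional. Below $C_*$, under a mild regularity condition, the rank is at least of order $\Delta/\log n$ and uniform consistency fails. The jump in rank lets one estimate $C_*$ from the data. Above $C_*$ the rank equals the latent dimension in full-rank stochastic block models, but we give a two-dimensional model in which it does not.

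**Keywords.** random dot product graph, maximum a posteriori, conic programming, phase transition, low rank, consistency, leave-one-out

**AMS subject classifications.** 62F12, 90C22, 60B20, 05C80

## 1. Introduction

Latent vector models explain the edges of a network by the positions of its nodes in a hidden space. In the random dot product graph (RDPG) of Young and Scheinerman [29], each edge probability is the inner product of two latent vectors. The usual estimators truncate the spectrum of the adjacency matrix at a dimension supplied by the user.

Wu, Palmer, and DeFord [27] introduced a convex alternative that uses the likelihood and lets a penalty choose the dimension. In their experiments the rank of the solution falls as the penalty grows, and the error is smallest at an intermediate penalty. They showed that no useful deterministic rank bound exists, and they proved a consistency bound for a program with extra constraints.

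In this paper we determine how the original program behaves on either side of a critical penalty.

### 1.1. Preliminaries

Let $X_1,\dots,X_n$ be vectors in a Euclidean or Hilbert space, with Gram matrix $P$ of rank $d$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. We fix $\kappa\ge2$ and $\varepsilon\in(0,1)$. All other quantities may depend on $n$, which is taken large. The following assumption is in force throughout.

**Assumption A.** For some $\rho>0$ we have $\rho\le P_{ij}\le\min\{\kappa\rho,\,1-1/\kappa\}$ for all $i,j$. The degree scale $\Delta:=n\rho$ satisfies $\Delta/\log^4n\to\infty$.

For the converse results we also exclude small groups of exceptional nodes.

**Assumption B.** For each $\theta>0$ there is $a>0$ such that, for large $n$, the nodes can be partitioned into classes of size at least $an$ with $\|X_i-X_j\|\le\theta\sqrt\rho$ inside each class.

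Assumption B holds almost surely if the vectors $X_i/\sqrt\rho$ are sampled independently from a fixed compactly supported law, in any dimension.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{2,\infty}$ for the operator norm, the Frobenius norm, and the largest row norm. The entrywise product is $\circ$. The factorization norm
$$\gamma(B):=\min\{\|U\|_{2,\infty}\|V\|_{2,\infty}:B=UV^\top\}$$
has the standard properties
$$\max_{i,j}|B_{ij}|\le\gamma(B)\le\|B\|_F,\qquad \|B\circ B'\|\le\gamma(B)\|B'\|,\qquad \gamma(B)=\max_iB_{ii}\ \text{ if }B\succeq0. \tag{1.1}$$
Unless stated otherwise, the constants in $\lesssim$, $\asymp$, and $O(\cdot)$, and small positive constants $c$, depend only on $\kappa$ and $\varepsilon$.

### 1.2. Regularization and MAP estimate

Put $\ell(a,x)=-a\log x-(1-a)\log(1-x)$. The log-likelihood is $L_A(M)=-\sum_{i\ne j}\ell(A_{ij},M_{ij})$, summed over ordered pairs. For a penalty $C>0$, the maximum a posteriori (MAP) program of [27] is
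$$\min_M\ F(M):=-L_A(M)+C\operatorname{tr}M\quad\text{subject to}\quad M\succeq0,\quad 0\le M_{ij}\le1\ \ (i\neq j). \tag{REG}$$
An optimal solution $P^*$ exists because the sublevel sets are compact.

### 1.3. Related work

Spectral inference for RDPGs is surveyed in [2]. Tang and Cape [23] give entrywise bounds for spectral estimators under kernels of infinite rank. Likelihood methods with a prescribed dimension include the one-step estimator of Xie and Xu [28] and the latent space estimators of Tian, Sun, and He [24]. None of these works addresses the dimension selected by (REG).

Frobenius error bounds for nuclear norm methods are well developed [13, 17, 21]. They do not by themselves bound the rank or keep fitted probabilities away from zero. Koltchinskii, Lounici, and Tsybakov [17] bound the rank of an estimator that reduces to singular value thresholding. Bach [3] gives conditions for rank consistency of penalized least squares with matrices of fixed size.

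The closest analysis is that of Chen, Chi, Fan, Ma, and Yan [12], who prove entrywise bounds for convex matrix completion by comparison with a nonconvex problem of the true rank. That comparison needs every nonzero singular value to lie well above the noise, and it needs the convex solution to have essentially the true rank. Both can fail here, the second even for strong signals (Theorem 4.1). We use the leave-one-out principle, as in [1, 12, 14, 16], but apply it directly to the primal-dual pair.

For $C\le1$, the dual of (REG) is the MAXCUT relaxation [27]. Its rank is studied for random graphs in [6] and for orthogonally invariant costs in [15]. The transition found here occurs at the much larger scale $C\asymp\sqrt{n/\rho}$.

### 1.4. Main contributions

The critical penalty is
$$C_*:=\inf_{x\in(0,\infty)^n}\ \max_i\Big(\frac1{x_i}+\sum_{j\ne i}\frac{x_j}{P_{ij}(1-P_{ij})}\Big). \tag{1.2}$$
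Taking $x$ constant gives an upper bound, and considering the smallest $x_i$ gives a lower bound. These show that $C_*\asymp\sqrt{n/\rho}$. For the Erdős–Rényi graph they give $C_*=2\sqrt{(n-1)/(p(1-p))}$.

Section 2 explains how $C_*$ arises from the dual. Theorem 3.1 treats $C\ge(1+\varepsilon)C_*$. For fixed $d$ it bounds the rank by a constant, which proves the rank conjecture of [27] for these models in a stronger form. It also supplies the entrywise lower bounds, Kullback–Leibler consistency, and spectral norm consistency left open there. Theorem 3.3 shows that $C_*$ is the exact threshold, and Corollary 3.4 gives a rule for choosing the penalty. Section 4 examines whether the rank equals $d$. The longer proofs are in the appendices.

## 2. Dual cone program

Let $\phi(x)=1/(x(1-x))$, applied entrywise to matrices. Then
$$\partial_x\ell(a,x)=(x-a)\phi(x),\qquad \partial_x^2\ell(a,x)=\frac a{x^2}+\frac{1-a}{(1-x)^2}\ge1. \tag{2.1}$$
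If the off-diagonal entries of $P^*$ lie in $(0,1)$, the dual solution is $Q^*=\nabla F(P^*)$, and the optimality conditions are
$$Q^*\succeq0,\qquad Q^*P^*=0. \tag{2.2}$$

Let $E$ be $A-P$ with its diagonal set to zero. Define the Fisher weights $w=\phi(P)$ and the score matrix $G=w\circ E$. Since $\nabla F(P)=CI-G$, dual feasibility near the truth is governed by the spectral edge of $G$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *With probability at least $1-n^{-6}$, all degrees lie in $[\Delta/2,2\kappa\Delta]$, and*
$$\|E\|\lesssim\sqrt\Delta,\qquad \|G\|\le(1+o(1))C_*.$$
*On the same event, every symmetric $M$ with $\gamma(M-P)\le\delta\rho$, where $\delta\le1/(2\kappa)$, satisfies $\|E\circ\phi(M)-G\|\lesssim\delta C_*$.*

### 2.1. Effective dimension

The penalty shrinks eigenvalues by an amount of order $s:=\rho C$. When $C\asymp C_*$, we have $s\asymp\sqrt\Delta$.

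**Definition 2.2.** Let $(\lambda_k,u_k)$ be the eigenpairs of $P$. Set
$$r=\sum_k\min\{1,\lambda_k/s\}^2,\qquad \tau=n\max_i\sum_k\min\{1,\lambda_k/s\}\,u_k(i)^2,\qquad \eta=\frac{C(\tau+\log n)}n.$$

The effective dimension $r$ is at most $\min\{d,\tau\}$. Up to a factor of two, $\tau$ is the maximal degrees of freedom of Bach [4]. One always has $\tau\le n\max_iP_{ii}/s\le\kappa n/C$.

Our hypotheses above the threshold are
$$C\ge(1+\varepsilon)C_*,\qquad \eta\to0,\qquad\text{and either }\ \kappa^2\rho\le\tfrac12\ \text{ or }\ r\le\kappa. \tag{H}$$
Thus $\tau$ need only be of smaller order than its trivial bound. The last condition covers all sparse graphs and, after enlarging $\kappa$, all models of fixed dimension.

Under Assumption B, $\eta\to0$ whenever $C=o(n/\log n)$. Indeed,
$$\sum_k\frac{\lambda_k}{\lambda_k+s}u_k(i)^2=\min_{\alpha\in\mathbb R^n}\Big(\|\alpha\|^2+\frac1s\Big\|X_i-\sum_j\alpha_jX_j\Big\|^2\Big).$$
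Taking $\alpha$ uniform on the class of $i$ gives $\tau\le2/a+2\theta^2n/C$, and $\theta$ is arbitrary.

Let $\Pi$ project onto the eigenvectors with $\lambda_k\ge s$. Put $P_1=\Pi P$, $P_2=P-P_1$, and $b=\sqrt{(\tau+\log n)/n}$, so that $sb^2=\eta\rho$. Definition 2.2 gives
$$\begin{gathered}\operatorname{rank}\Pi\le r,\qquad \|\Pi\|_{2,\infty}\le b,\\ \|P_2\|\le s,\qquad\|P_2\|_F^2\le rs^2,\qquad\|P_2\|_{2,\infty}\le sb,\qquad\gamma(P_2)\le\eta\rho.\end{gathered} \tag{2.3}$$

### 2.2. Splitting the dual solution

Assume (H). We place (REG) in a family of programs. Let $A^{(0)}=A$. For $1\le i\le n$, obtain $A^{(i)}$ by replacing the off-diagonal entries in row and column $i$ of $A$ by their means. Define $E^{(i)}$ accordingly.

For $t>0$, let $M_t^{(i)}$ minimize
$$-L_{A^{(i)}}(M)+C\operatorname{tr}M+tH(M),\qquad H(M)=\sum_{j,k}\big[\ell((P_1)_{jk},M_{jk})-\ell((P_1)_{jk},(P_1)_{jk})\big], \tag{2.4}$$
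over $M\succeq0$ with entries in $[0,1]$. The function $H$ is $1$-strongly convex and has minimum $H(P_1)=0$, so the minimizer is unique.

By (2.1), the gradient of the objective in (2.4) is $Q=S+K$, where
$$\begin{aligned}S&=CI-\big(E^{(i)}+\operatorname{diag}(M-P)\big)\circ\phi(M),& K&=\phi(M)\circ Y,\\ Y&=Z-P_2,& Z&=(1+t)(M-P_1).\end{aligned} \tag{2.5}$$
Here $\operatorname{diag}$ keeps the diagonal of a matrix. At $i=t=0$ these formulas describe (REG), with $Y=M-P$.

**Proposition 2.3.** *Assume (H) and the event of Lemma 2.1, and let $\delta>0$ be small enough in terms of $\kappa,\varepsilon$. Let $M$ be either $M_t^{(i)}$ or an optimal solution of (REG), and suppose $\gamma(M-P)\le\delta\rho$. Then, with constants independent of $\delta$:*

1. *$\frac\varepsilon4CI\preceq S\preceq2CI$, and the same holds if $E^{(i)}$ is replaced by $E$ in (2.5).*
2. *$\operatorname{rank}M\lesssim\|Y\|_F^2/s^2\lesssim r$.*
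3. *$\|Q\|\lesssim C$ and $\|Y\|+\|Z\|\lesssim s$.*
4. *The matrix $\Theta:=-S^{-1}K$ satisfies $\Theta M=M$, $\|\Theta\|\lesssim1$, and $\|\Theta\|_F^2\lesssim r$.*

*Proof.* The box constraints are inactive, so $Q\succeq0$ and $QM=0$. The entries of $\phi(M)$ are of order $1/\rho$.

(1) The matrix $E^{(i)}\circ\phi(M)$ is a compression of $E\circ\phi(M)$, and the diagonal term in (2.5) has norm $O(\delta)$. Lemma 2.1 therefore gives $\|S-CI\|\le(1+\varepsilon/2)C_*$.

(2) We have $\langle Q,Z\rangle=-(1+t)\langle Q,P_1\rangle\le0$. The matrix $(I-\Pi)Z(I-\Pi)$ is positive semidefinite, and the rest of $Z$ has rank at most $2r$. Hence $\langle S,Z\rangle\ge-2C\sqrt{2r}\|Z\|_F$, and
$$\rho^{-1}\|Z\|_F^2\lesssim\big(C\sqrt r+\rho^{-1}\|P_2\|_F\big)\|Z\|_F.$$
This gives $\|Y\|_F\lesssim s\sqrt r$.

On $\ker Q$ we have $x^\top Kx=-x^\top Sx\le-\frac\varepsilon4C\|x\|^2$. As in the sparsity bound for the lasso [8], it follows that
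$$\operatorname{rank}M\le\dim\ker Q\lesssim\|K\|_F^2/C^2\lesssim\|Y\|_F^2/s^2.$$

(3) If $r\le\kappa$, this follows from (2). Otherwise $\kappa^2\rho\le1/2$. Put $v=M-M\circ M$, so that
$$v\circ Q=v\circ S+Y.$$
By (1.1), $\|v\circ B\|\lesssim\rho\|B\|$ for every $B$.

We may assume $q:=\|Q\|>0$. Let $x$ be a unit eigenvector of $Q$ for $q$. Then $Mx=0$, so $x^\top Yx\le0$. Since $Q\succeq qxx^\top$, the Schur product theorem gives
$$x^\top(M\circ Q)x\ge q\sum_{j,k}M_{jk}x_j^2x_k^2\ge(1-\delta)\rho q.$$
Also $\|M\circ M\circ Q\|\le(\kappa+\delta)^2\rho^2q\le\frac12(1+\delta)^2\rho q$. Thus
$$\rho q/4\le x^\top(v\circ Q)x\le\|v\circ S\|\lesssim\rho C.$$
Consequently $\|K\|\lesssim C$ and $\|Y\|=\|v\circ K\|\lesssim s$. The bound on $Z$ follows from (2.3).

(4) Use $I-\Theta=S^{-1}Q$ and the bounds above. ∎

## 3. Main results

Proposition 2.3 assumes that the solution is uniformly close to $P$. The main work is to prove this.

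### 3.1. Rank and consistency above the threshold

**Theorem 3.1.** *Assume (H). With probability at least $1-n^{-5}$, the program (REG) has a unique solution $P^*$, and*
$$\operatorname{rank}P^*\lesssim\frac{\|P^*-P\|_F^2}{s^2}\lesssim r\le d,\qquad \|P^*-P\|\lesssim s, \tag{3.1}$$
$$\max_{i,j}\Big|\frac{P^*_{ij}}{P_{ij}}-1\Big|\lesssim\eta,\qquad \big\|(P^*)^{1/2}-P^{1/2}\big\|_{2,\infty}^2\lesssim\eta\rho. \tag{3.2}$$
*In particular, the mean off-diagonal Kullback–Leibler divergence from $P$ to $P^*$ is $O(rs^2/(n\Delta))$. This is $O(r/n)$ when $C\asymp C_*$.*

The rows of the matrix square root $P^{1/2}$ are an isometric copy of the latent vectors, whose squared lengths have order $\rho$. So (3.2) recovers every latent vector with vanishing relative error.

*Proof sketch.* We decrease $t$ in (2.4) from a large value, where all solutions are close to $P_1$, and compare $M_t^{(0)}$ with each $M_t^{(i)}$. Eigenvalues can enter and leave the solution along this path, so the orthogonal projector onto its range is unstable. We use $\Theta$ in its place. This matrix fixes the range of the solution, varies smoothly with it, and has $\|\Theta\|_F^2\lesssim r$. We show that the rows of $\Theta$ and $Z$ stay small, which bounds $\gamma(M-P)$. The full proof is in Appendix B. ∎

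**Remark 3.2.** Take $C\asymp C_*$. If $P$ has rank $d$ and its range projector has diagonal $O(d/n)$, then $\eta\to0$ for $d=o(\sqrt\Delta)$, whatever the eigenvalues are. For comparison, $d\asymp\sqrt n$ is the limit of recovery in dense geometric graphs with smooth kernels [19].

By Weyl's inequality, $\operatorname{rank}P^*$ is at least the number of eigenvalues of $P$ above a constant times $s$. So under (H), a spectrum $\lambda_k\asymp\Delta k^{-\alpha}$ with $\alpha>1$ gives rank of order exactly $\Delta^{1/(2\alpha)}$. An exponentially decaying spectrum gives rank $O(\log n)$.

### 3.2. Overfitting below the threshold

**Theorem 3.3.** *Suppose Assumption B holds. There is $c>0$, which may also depend on the constants in that assumption, with the following property. With probability tending to one, for every $0<C\le(1-\varepsilon)C_*$, every optimal solution of (REG) satisfies*
$$\operatorname{rank}P^*\ge\frac{c\Delta}{\log n},\qquad \operatorname{tr}P^*\ge c\sqrt{\frac{\Delta}{\log n}}\ \operatorname{tr}P,\qquad \max_{i\ne j}\Big|\frac{P^*_{ij}}{P_{ij}}-1\Big|\ge c.$$

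*Proof sketch.* A positive fraction of the eigenvalues of $G$ exceed $C$. From them we build a feasible perturbation of $P$ with a large gain in likelihood. Matrices of small trace or small rank cannot achieve such a gain. The full proof is in Appendix C. ∎

### 3.3. Choosing the penalty

Let $\bar d$ be the observed average degree. Let $\widehat C$ be the infimum of the penalties for which (REG) has an optimal solution of rank at most $\sqrt{\bar d}$.

**Corollary 3.4.** *Suppose Assumption B holds, and either $\kappa^2\rho\le1/2$ or $d\le\kappa$. Then $\widehat C/C_*\to1$ in probability. If $C$ is the power of two in $[2\widehat C,4\widehat C)$, then (3.1) and (3.2) hold with probability tending to one.*

*Proof.* With probability tending to one, $\bar d\asymp\Delta$. For all $C\le(1-\varepsilon)C_*$, the rank is at least $c\Delta/\log n\gg\sqrt\Delta$. At $C=(1+\varepsilon)C_*$, it is $O(\tau)=o(\sqrt\Delta)$. Since $\varepsilon$ is arbitrary, the first claim follows. For the second, apply Theorem 3.1 to each power of two in $[\frac32C_*,5C_*]$. ∎

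## 4. Dimension recovery in block models

We now ask whether the bound $O(d)$ can be replaced by $d$. Fix vectors $\xi_1,\dots,\xi_q$ spanning $\mathbb R^d$. Give each node a type $a$ and the latent vector $\sqrt\rho\,\xi_a$, and suppose that the type proportions converge to $\pi_a>0$. Constants in this section may depend on this model.

**Theorem 4.1.** *Let $(1+\varepsilon)C_*\le C=o(n/\log n)$. The following hold with probability tending to one.*

1. *If $q=d$, so that the model is a full-rank stochastic block model, then $\operatorname{rank}P^*=d$.*
2. *If $\rho\to0$ and the types are $(121,0),(1,0),(1,1),(1,2)$ in proportions $1:121:121:121$, then $d=2$ but $\operatorname{rank}P^*\ge3$.*

The obstruction in part 2 is a bias caused by unequal weights, of the kind identified by Bach [3].

*Proof.* Theorem 3.1 applies. The nonzero eigenvalues of $P$ have order $\Delta\gg s$, so $\Pi$ projects onto the range of $P$, and $\operatorname{rank}P^*\ge d$. Use (2.5) at $M=P^*$. Appendix B shows that $\gamma(Y)\lesssim\eta\rho$, so Lemma 2.1 and Proposition 2.3 give
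$$\|Y\|_F\lesssim s,\qquad\|K-w\circ Y\|_F=o(C),\qquad\|S-CI+G\|=o(C),\qquad\|Q\Pi\|=o(C). \tag{4.1}$$
The last bound uses $QP=-QY$. Write $B_\perp=(I-\Pi)B(I-\Pi)$, and note that $Y_\perp=P^*_\perp\succeq0$.

(1) Here $\Pi$ averages over each type. Since $w$ is constant on pairs of types, $(w\circ Y)_\perp=w\circ Y_\perp$. Taking the trace of $(QP^*)_\perp=0$ and using (4.1) gives $\langle Q,Y_\perp\rangle=o(Cs)$. On the other hand,
$$\langle Q,Y_\perp\rangle\ge\tfrac\varepsilon4C\operatorname{tr}Y_\perp+\langle w\circ Y_\perp,Y_\perp\rangle-o(Cs).$$
Thus $\operatorname{tr}Y_\perp=o(s)$ and $\|K_\perp\|=o(C)$. The quadratic form of $Q$ is therefore positive definite on a subspace of codimension $d$, so $\operatorname{rank}P^*\le d$.

(2) Suppose $\operatorname{rank}P^*=2$. The Schur complement of $\Pi P^*\Pi$ then vanishes, so $\|Y_\perp\|\lesssim s^2/\Delta=o(s)$.

Compress all matrices to the four normalized type indicators, and mark the result by a tilde. The entries of $\widetilde G$ are centered with variance $O(1/\rho)$, so $\widetilde G=o(C)$ in probability. With $B_{aa'}=\langle\xi_a,\xi_{a'}\rangle$, (4.1) and $\rho\to0$ give
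$$B\circ(\widetilde Q/C-I)=\widetilde Y/s+o(1).$$
Let
$$\mathcal N=\Big\{y:\sum_a\sqrt{\pi_a}\,y_a\xi_a=0\Big\}=\{y:\ 11y_1+y_2+y_3+y_4=0,\ \ y_3+2y_4=0\}.$$
If rank two occurs with probability not tending to zero, then $\widetilde Q/C$ has a limit point $Q_0\succeq0$ with range in $\mathcal N$ such that
$$z^\top(B\circ Q_0)z=\sum_az_a^2\|\xi_a\|^2\qquad\text{for all }z\in\mathcal N. \tag{4.2}$$

Take $z=(1,-11,0,0)$ and $z'=(0,1,-2,1)$. For $y\in\mathcal N$, put $u=y_2+5y_4$ and $v=6y_4$. Then
$$\sum_az'_ay_a\xi_a=(u,v),\qquad\sum_az_ay_a\xi_a=11\big(\tfrac{11}6v-2u,\ 0\big).$$
The squared norm of the second vector is at most $8\cdot121$ times that of the first. Since $Q_0$ is a sum of matrices $yy^\top$ with $y\in\mathcal N$, (4.2) gives $121^2+121\le8\cdot121\cdot14$. This says $122\le112$, a contradiction. ∎

## 5. Conclusions

The MAP program passes from overfitting to uniform recovery at the spectral edge of the score matrix. Beyond that edge its rank is controlled by the effective dimension, although it need not equal the latent dimension.

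Several cases remain open. We have not treated edge probabilities of different orders, or degrees of order $\log^4n$ and below. When $\kappa^2\rho>1/2$, our operator norm argument requires bounded effective dimension. The exact order of the rank below $C_*$ and the width of the transition are also unknown.

## Appendix A. Bounds on the score matrix

We use the following result of Brailovskaya and van Handel [10, Section 2.3.2], which builds on [5]. Let $B$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$. Put $\sigma^2=\|\mathbb EB^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $B$. With probability at least $1-2ne^{-x}$,
$$\|B\|\le\|B_{\rm free}\|+O\big(\sqrt{v\sigma}\log^{3/4}n+v\sqrt x+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big). \tag{A.1}$$
Here $B_{\rm free}$ is the semicircular model with the same covariance. Lehner's formula [18, 5] states that
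$$\|B_{\rm free}\|=\inf_{V\succ0}\lambda_{\max}(V^{-1}+\mathbb E\,BVB)\le2\sigma.$$

*Proof of Lemma 2.1.* The degree bounds follow from Chernoff's inequality.

Since $\mathbb EG_{ij}^2=w_{ij}$, restricting Lehner's formula to diagonal $V$ gives $\|G_{\rm free}\|\le C_*$. For $G$ we have $\sigma\asymp C_*$, $v\lesssim C_*/\sqrt n$, and $R\lesssim C_*/\sqrt\Delta$. With $x=10\log n$, the error in (A.1) is $o(C_*)$.

In the same way, $\|E\circ B\|\lesssim\sqrt\Delta$ with probability at least $1-2n^{-9}$ for each fixed symmetric $B$ with entries in $[-1,1]$.

Now expand entrywise:
$$\phi(M)=\sum_{m\ge0}B_m\circ(M-P)^{\circ m},\qquad (B_m)_{ij}=\frac{(-1)^m}{P_{ij}^{m+1}}+\frac1{(1-P_{ij})^{m+1}}.$$
The entries of $B_m$ are at most $2(\kappa/\rho)^{m+1}$ in absolute value. A union bound gives $\|E\circ B_m\|\lesssim\sqrt\Delta(\kappa/\rho)^{m+1}$ for all $m\le n$. For $m>n$, use the trivial bound $2n(\kappa/\rho)^{m+1}$. By (1.1),
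$$\|E\circ\phi(M)-G\|\lesssim\frac{\sqrt\Delta}\rho\sum_{m=1}^n(\kappa\delta)^m+\frac n\rho\sum_{m>n}(\kappa\delta)^m\lesssim\delta C_*.\qquad∎$$

## Appendix B. Proofs of consistency results

Assume (H). We repeatedly use
$$C_*\asymp\sqrt\Delta/\rho,\qquad \log n=o(\sqrt\Delta),\qquad \sqrt\Delta\lesssim s,\qquad Cb^2=\eta=o(1).$$

### B.1. Two concentration bounds

Let $\mathcal T$ be the grid of mesh $n^{-300}$ in $[n^{-50},n^{10}]$. For fixed $t\in\mathcal T$, write $M^{(i)},Q^{(i)},Z^{(i)},\Theta^{(i)}$ for the matrices of Section 2.2. Let $\theta_k^{(i)}$ be row $k$ of $\Theta^{(i)}$, viewed as a column vector, and put $\beta_i=\|\Theta^{(i)}\|_{2,\infty}$.

For $i\ge1$, these objects are functions of $A^{(i)}$, so they are independent of row $i$ of $A$. Define $g^{(i)}_k=E_{ik}\phi(M^{(i)}_{ik})$. Suppose that $\gamma(M^{(i)}-P)\le\delta\rho$ and that $\Theta^{(i)}$ is defined. Conditioning on $A^{(i)}$, we obtain
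$$\Big\|\sum_kg_k^{(i)}\theta_k^{(i)}\Big\|\lesssim\frac{\|\Theta^{(i)}\|_F+\|\Theta^{(i)}\|\sqrt{\log n}}{\sqrt\rho}+\frac{\beta_i\log n}\rho, \tag{B.1}$$
$$\Big\|\sum_kE_{ik}\theta_k^{(i)}\theta_k^{(i)\top}\Big\|\lesssim\beta_i\|\Theta^{(i)}\|\sqrt{\rho\log n}+\beta_i^2\log n. \tag{B.2}$$

The first is Talagrand's inequality in Bousquet's form [9, Theorem 12.5]. It bounds a sum $V$ of independent centered vectors of norm at most $R$ by $O((\mathbb E\|V\|^2)^{1/2}+\|\operatorname{Cov}V\|^{1/2}\sqrt x+Rx)$, with probability at least $1-e^{-x}$. The second is the matrix Bernstein inequality [25], with summands of norm at most $\beta_i^2$ and variance at most $\kappa\rho\beta_i^2\|\Theta^{(i)}\|^2$.

By a union bound, both implications hold for all $i$ and all $t\in\mathcal T$ with probability at least $1-n^{-6}$. We work on this event and that of Lemma 2.1. The rest of the argument is deterministic.

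### B.2. The induction step

Consider the following conditions, each required for all $0\le i\le n$:
$$\gamma(M^{(i)}-P)\le\delta\rho, \tag{I1}$$
$$\beta_i^2\le\delta/C,\qquad\|\Theta^{(i)}-\Theta^{(0)}\|_F^2\le\delta/C,\qquad\langle Q^{(i)},M^{(0)}\rangle\le s. \tag{I2}$$

**Proposition B.1.** *Fix $\delta$ small enough in terms of $\kappa,\varepsilon$. Suppose that (I1) holds, and that either (I2) holds or $t\ge n^2$. Then for all $i$,*
$$\begin{gathered}\beta_i+\|\Theta^{(i)}-\Theta^{(0)}\|_F\lesssim b,\qquad\|Z^{(i)}\|_{2,\infty}\lesssim sb,\\ \langle Q^{(i)},M^{(0)}\rangle\lesssim\eta s,\qquad\gamma(M^{(i)}-P)\lesssim\eta\rho.\end{gathered}$$
*In particular, (I1) and (I2) hold with their right sides halved.*

*Proof.* Proposition 2.3 applies to every $M^{(i)}$. Fix $i\ge1$. Unprimed symbols refer to index $0$ and primed symbols to index $i$. Put
$$D=M-M',\qquad \mathcal E=\langle Q',M\rangle,\qquad g=g^{(i)},\qquad\Gamma=ge_i^\top+e_ig^\top.$$
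Note that $g\perp e_i$, and that $\|g\|\asymp C_*$ by the degree bounds.

**Step 1: the noiseless row.** Row $i$ of $E^{(i)}$ vanishes, so $S'e_i=C'e_i$ for a scalar $C'\asymp C$. Let $\alpha=\Pi e_i$ and $z=e_i-\alpha$. Then $Z'z=(1+t)M'z$, so $z^\top Z'z\ge0$ and $Q'Z'z=0$. The $i$th coordinate of the last equation is
$$0=C'(z+\alpha)^\top Z'z+\big\langle\phi(M'e_i)\circ(Z'z+Z'\alpha-P_2e_i),\ Z'z\big\rangle.$$
By (2.3) and $\|Z'\|\lesssim s$, this gives $\rho^{-1}\|Z'z\|^2\lesssim Cb\|Z'z\|$. Since $\theta_i'=-K'e_i/C'$, we obtain
$$\|Z'e_i\|\lesssim sb,\qquad\|\theta'_i\|\lesssim b. \tag{B.3}$$

Let $\beta=\max_{0\le j\le n}\beta_j$, which is $O(1)$. By (B.1), (B.3), and $r\le\tau$,
$$f:=\|\Gamma\Theta'\|_F\le\|\Theta'^\top g\|+\|g\|\|\theta_i'\|\lesssim C_*\Big(b+\frac{\beta\log n}{\sqrt\Delta}\Big)=o(C_*). \tag{B.4}$$

**Step 2: comparing the optimality conditions.** The gradient at $M'$ of the objective with index $0$ is $Q'-\Gamma$. Define $J=\langle Q-(Q'-\Gamma),D\rangle$. By (2.1),
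$$J\gtrsim\rho^{-2}\sum_{j,k}A_{jk}D_{jk}^2+t\rho^{-1}\|D\|_F^2. \tag{B.5}$$
Complementary slackness gives $\langle Q-Q',D\rangle=-\langle Q,M'\rangle-\mathcal E\le-\mathcal E$. Hence
$$J+\mathcal E\le\langle\Gamma,D\rangle. \tag{B.6}$$

Since $(I-\Theta')M'=0$, we can write $D=T+\Omega$ with
$$T=\Theta'U^\top+U\Theta'^\top,\qquad U=D-\tfrac12\Theta'D,\qquad\Omega=(I-\Theta')M(I-\Theta')^\top\succeq0.$$
Using $I-\Theta'=S'^{-1}Q'$, we have
$$\|U\|_F\lesssim\|D\|_F,\qquad\|\Omega\|_F\le\operatorname{tr}\Omega\le\|S'^{-1}\|^2\|Q'\|\,\mathcal E\lesssim\mathcal E/C. \tag{B.7}$$

**Step 3: curvature from the observed edges.** Put $\psi=\phi(M)-\phi(M')$, so that $|\psi_{jk}|\lesssim|D_{jk}|/\rho^2$. We claim that
$$(1+t)\rho^{-1}\|D\|_F^2\lesssim J+\mathcal E,\qquad\|(A\circ\psi)\Theta'\|_F^2\lesssim J/\rho. \tag{B.8}$$
If $t\ge n^2\ge\rho^{-2}$, both follow from the last term of (B.5). So assume (I2).

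For every $j$ we have $\beta_j^2\log n\le\delta\rho\log n/s=o(\rho)$, so the right side of (B.2) is $o(\rho)$. Also $\|\Theta'-\Theta^{(j)}\|_F=o(\sqrt\rho)$.

For a unit vector $x$, the quantity $(\sum_kA_{jk}\langle\theta_k^{(j)},x\rangle^2)^{1/2}$ is therefore $O(\sqrt\rho)$. It changes by $o(\sqrt\rho)$ when $\Theta^{(j)}$ is replaced by $\Theta'$. The same is true with the weights $P_{jk}$, $k\ne j$. Hence
$$\max_j\Big\|\sum_kE_{jk}\theta'_k\theta_k'^\top\Big\|=o(\rho),\qquad\max_j\Big\|\sum_kA_{jk}\theta'_k\theta_k'^\top\Big\|\lesssim\rho. \tag{B.9}$$
By Cauchy–Schwarz, row $j$ of $(A\circ\psi)\Theta'$ has squared norm $O(\rho\sum_kA_{jk}\psi_{jk}^2)$. Summing over $j$ and using (B.5) proves the second claim.

For the first claim we adapt the tangent space estimates of [7, 11]. In this step let $u_j$ denote the rows of $U$. Then
$$T_{jk}^2=\langle\theta_j',u_k\rangle^2+\langle u_j,\theta_k'\rangle^2+2\langle\theta'_j\otimes u_j,\ u_k\otimes\theta'_k\rangle.$$
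Multiply by $E_{jk}$ and sum. By (B.9), the first two terms contribute $o(\rho)\|U\|_F^2$. The third contributes at most $2\|E\|\beta^2\|U\|_F^2\lesssim\delta\rho\|U\|_F^2$ in absolute value. Also $\sum_jT_{jj}^2\le4\beta^2\|U\|_F^2$. Therefore
$$\sum_{j,k}A_{jk}T_{jk}^2\ge\rho\|T\|_F^2-O(\delta\rho)\|D\|_F^2.$$
Substituting $T=D-\Omega$ and taking $\delta$ small gives
$$\rho\|D\|_F^2\lesssim\sum_{j,k}A_{jk}D_{jk}^2+\|\Omega\|_F^2.$$
By (B.7) and (I2), $\|\Omega\|_F^2/\rho^2\lesssim\mathcal E^2/s^2\le\mathcal E$. Together with (B.5), this proves (B.8).

**Step 4: absorbing the remainder.** We show that
$$\langle\Gamma,\Omega\rangle\le(1-\varepsilon/16)\,\mathcal E. \tag{B.10}$$
Proposition 2.3(1) gives $S'-\Gamma\succeq\frac\varepsilon4CI\succeq\frac\varepsilon8S'$. Thus $\Gamma\preceq(1-\varepsilon/8)S'$.

Let $\mathcal V=S'^{-1}\operatorname{span}\{g,e_i\}$. On $\operatorname{span}\{g,e_i\}$, the matrix $\Gamma$ acts as $\|g\|$ times an isometry. So for $\xi=S'^{-1}h\in\mathcal V$, (B.4) gives
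$$\|K'\xi\|=\|\Theta'^\top h\|\le f\|h\|/\|g\|=o(C)\|\xi\|.$$
Hence $\xi^\top Q'\xi\le(1+o(1))\,\xi^\top S'\xi$ on $\mathcal V$.

Given $x\in\mathbb R^n$, put $y=S'^{-1}Q'x$. Let $\xi$ be the projection of $y$ onto $\mathcal V$ in the inner product defined by $S'$. Then $y-\xi$ is orthogonal to $g$ and $e_i$, so $y^\top\Gamma y=\xi^\top\Gamma\xi$. Since $Q'\succeq0$,
$$\xi^\top S'\xi=\xi^\top S'y=\xi^\top Q'x\le(\xi^\top Q'\xi)^{1/2}(x^\top Q'x)^{1/2}.$$
Thus $\xi^\top S'\xi\le(1+o(1))x^\top Q'x$, and $y^\top\Gamma y\le(1-\varepsilon/16)x^\top Q'x$. Summing over the columns $x$ of $M^{1/2}$ proves (B.10).

We also have $|\langle\Gamma,T\rangle|\le2f\|U\|_F$. So (B.6) and (B.10) yield $J+\mathcal E\lesssim f\|D\|_F$. Combining this with (B.8),
$$\|Z-Z'\|_F=(1+t)\|D\|_F\lesssim\rho f,\qquad J+\mathcal E\lesssim\rho f^2. \tag{B.11}$$

**Step 5: stability of $\Theta$.** We have
$$S(\Theta-\Theta')=-(K-K')+(S'-S)\Theta'.$$
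Here $K-K'=\phi(M)\circ(Z-Z')+\psi\circ Y'$, and the entries of $Y'$ are $O((1+t)\rho)$. Thus $\|K-K'\|_F\lesssim f$ by (B.11).

Next, $S'-S=\Gamma+A\circ\psi+B$, where $|B_{jk}|\lesssim|D_{jk}|/\rho$. By (B.4), (B.8), and (B.11), $\|(S'-S)\Theta'\|_F\lesssim f$. Therefore
$$\|\Theta^{(0)}-\Theta^{(i)}\|_F\lesssim f/C\lesssim b+o(1)\beta\qquad\text{for every }i.$$

Compare row $k$ of any $\Theta^{(j)}$ with row $k$ of $\Theta^{(k)}$, which is bounded in (B.3). This gives $\beta\lesssim b+o(1)\beta$. Hence $\beta\lesssim b$ and $f\lesssim Cb$. The same comparison, using (B.3) and (B.11), gives $\|Z^{(j)}\|_{2,\infty}\lesssim sb$. Moreover $\mathcal E\lesssim\rho C^2b^2=\eta s$.

**Step 6: the factorization norm.** For any index, $\Theta M=M$ and $P_1(I-\Pi)=0$ imply
$$Z=Z\Pi+\Theta Z(I-\Pi). \tag{B.12}$$
The rows of $\Pi$ and $\Theta$ have norm $O(b)$. The rows of $Z$ and $(I-\Pi)Z$ have norm $O(sb)$. Hence $\gamma(Z)\lesssim sb^2=\eta\rho$. Since $M-P=Z/(1+t)-P_2$, the last claim follows from (2.3). ∎

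### B.3. Proof of Theorem 3.1

**Following the path.** The first two terms of (2.4) are nonnegative, and their sum at $P_1$ is at most $n^3$. Thus $H(M_t^{(i)})\le n^3/t$. At $t=n^{10}$ this gives $\|M_t^{(i)}-P_1\|_F^2\le2n^{-7}$. So (I1) holds there, and Proposition B.1 applies.

Adding the strong convexity inequalities for the minimizers at $t$ and $t'$ gives
$$\|M_t^{(i)}-M_{t'}^{(i)}\|_F^2\le\frac{n^3|t-t'|}{\min(t,t')^2}.$$
Solutions at consecutive points of $\mathcal T$ therefore differ by at most $n^{-98}$. Suppose (I1) and (I2) hold with halved right sides at one point. Then (I1) holds at the next point, so $\|S^{-1}\|\lesssim1/C$ at both. By (2.5), the quantities in (I2) change by at most $n^{-50}$, so (I2) holds there too. By induction, the conclusions of Proposition B.1 hold on all of $\mathcal T$.

**Passing to (REG).** Let $t=n^{-50}$ and $M=M_t^{(0)}$, and let $P^*$ be any optimal solution of (REG). We have $\operatorname{tr}P^*\le n^3$ and $\|\nabla H(M)\|_F\lesssim n$. Since $\nabla F(M)=Q-t\nabla H(M)$, (2.1) gives
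$$0\ge F(P^*)-F(M)\ge\langle Q,P^*\rangle-O(tn^4)+\tfrac12\sum_{j\ne k}(P^*_{jk}-M_{jk})^2.$$
So the off-diagonal entries of $P^*$ are within $O(n^{-23})$ of those of $M$, and (2.2) holds. Its diagonal reads
$$CP^*_{jj}=\sum_{k\ne j}\frac{A_{jk}-P^*_{jk}}{1-P^*_{jk}}. \tag{B.13}$$
Strict convexity makes the off-diagonal entries of $P^*$ unique, and (B.13) then determines its diagonal.

The matrix $M$ satisfies (B.13) up to an error $O(tn)$. Hence $\|P^*-M\|_F\le n^{-20}$ and $\gamma(P^*-P)\lesssim\eta\rho$. This gives the first bound in (3.2). Proposition 2.3 now gives (3.1). The divergence bound follows because each entry contributes $O((P^*_{ij}-P_{ij})^2/\rho)$.

**Latent vectors.** We use the inequality $\|B^{1/2}-B'^{1/2}\|\le\|B-B'\|^{1/2}$ for positive semidefinite matrices. Write $e_i=\alpha+z$ with $\alpha=\Pi e_i$. Then
$$\|(M^{1/2}-P^{1/2})\alpha\|^2\lesssim sb^2,\qquad\|P^{1/2}z\|^2=(P_2)_{ii}\le sb^2.$$
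By (B.12),
$$\|M^{1/2}z\|^2\le z^\top Zz=z^\top\Theta Zz\le\|\Theta^\top z\|\|Zz\|\lesssim sb^2.$$
So $\|(M^{1/2}-P^{1/2})e_i\|^2\lesssim\eta\rho$. Replacing $M$ by $P^*$ changes the square root by at most $n^{-10}$. This completes (3.2). ∎

## Appendix C. Proofs of overfitting results

Suppose Assumption B holds. Constants may now depend on it.

**Lemma C.1.** *With probability tending to one, at least $cn$ eigenvalues of $G$ exceed $(1-\varepsilon/4)C_*$.*

*Proof.* Above the diagonal, the entries of $\sqrt{\rho/n}\,G$ are independent, centered, and uniformly $o(1)$, with variances $\rho w_{ij}/n\asymp1/n$. Wigner's moment method for variance profiles [30] gives two facts. First, the empirical spectral law and its expectation $\mu_n$ merge weakly in probability. Second, the odd moments of $\mu_n$ tend to zero, and its moment of order $2l$ is, up to $o(1)$, a sum over rooted plane trees with $l$ edges. Each tree contributes the average, over all labelings of its vertices by nodes, of the product of $\rho w_{ij}$ along its edges.

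Take any subsequence along which $\mu_n\to\mu$ and $C_*\sqrt{\rho/n}\to c_*$. The law $\mu$ is symmetric and compactly supported. By compactness, it suffices to show that its right edge is at least $c_*$.

Fix a small $\theta$ and a partition as in Assumption B. On each pair of classes, $w$ varies by a factor $1+O(\theta)$. Along a further subsequence, the number of classes is constant, their proportions converge to $\pi_a>0$, and the minimum of $\rho w$ on each pair converges to some $\bar w_{aa'}$.

Let $m_l(a)$ be the tree sum for the profile $\bar w$ with root in class $a$. Then $\sum_a\pi_am_l(a)$ is at most the moment of $\mu$ of order $2l$. So for $z$ beyond the edge of $\mu$, each series $x_a=\sum_{l\ge0}m_l(a)z^{-2l-1}$ converges. Splitting a tree at the first edge from its root gives
$$z=\frac1{x_a}+\sum_{a'}\bar w_{aa'}\pi_{a'}x_{a'}.$$
Use the value $\sqrt{\rho/n}\,x_a$ on class $a$ in (1.2). This gives $c_*\le(1+O(\theta))z$. Now let $\theta\to0$. ∎

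Put $h=(1+\sqrt{\rho\log n})^{-1}$. The next construction is in the spirit of Montanari and Sen [20], with an added bound on individual entries.

**Lemma C.2.** *With probability tending to one, there is $\Sigma\succeq0$ with*
$$\operatorname{tr}\Sigma=1,\qquad\langle G,\Sigma\rangle\ge(1-\varepsilon/2)C_*,\qquad\|\Sigma\|_F^2\lesssim\frac1n,\qquad\max_{i\ne j}|\Sigma_{ij}|\lesssim\frac1{hn\sqrt\Delta}.$$

*Proof.* Let $G_1=G/C_*$, with eigenvalues $\nu_k$. Fix a small constant $y>0$, and let $R=(G_1-x-\mathrm iy)^{-1}$, where $x$ ranges over a grid of mesh $y$ in $[1-\varepsilon/4,2]$.

By Lemmas 2.1 and C.1, some grid point $x$ has at least $cyn$ eigenvalues within distance $y$. For this point, $\operatorname{tr}\operatorname{Im}R\ge c'n$, with $c'$ independent of $y$. Set $\Sigma=\operatorname{Im}R/\operatorname{tr}\operatorname{Im}R$. By Cauchy–Schwarz,
$$|\langle G_1,\Sigma\rangle-x|^2\le\frac1{c'n}\sum_k\frac{y(\nu_k-x)^2}{(\nu_k-x)^2+y^2}\le\frac y{c'}.$$
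Choose $y$ so that this is at most $(\varepsilon/4)^2$. The Frobenius bound follows from $\|R\|\le1/y$.

It remains to bound $\Lambda=\max_{i\ne j}|R_{ij}|$ at each of the finitely many grid points. Let $R^{[i]}$ be the resolvent with node $i$ deleted. For $j,k\ne i$, the Schur complement identities are
$$R_{ij}=-R_{ii}\sum_{l\ne i}(G_1)_{il}R^{[i]}_{lj},\qquad R^{[i]}_{kj}=R_{kj}-\frac{R_{ki}R_{ij}}{R_{ii}}.$$
Since $\|G_1\|\le2$, we have $|R_{ii}|\ge\operatorname{Im}R_{ii}\gtrsim1$. Thus the off-diagonal entries of $R^{[i]}$ are $O(\Lambda)$.

The entries of $G_1$ have variance $O(1/n)$ and size $O(\Delta^{-1/2})$. Separate the term $l=j$, and apply Bernstein's inequality to the rest, conditionally on $R^{[i]}$. A union bound gives
$$\Lambda\lesssim\frac1{\sqrt\Delta}+\sqrt{\frac{\log n}n}+\frac{\log n}{\sqrt\Delta}\Lambda.$$
Hence $\Lambda\lesssim1/(h\sqrt\Delta)$. ∎

*Proof of Theorem 3.3.* None of the events used below depends on $C$.

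**Likelihood gain.** Let $a=c_1h\Delta^{3/2}$ for a small constant $c_1$. The off-diagonal entries of $a\Sigma$ are $O(c_1\rho)$, so $P+a\Sigma$ is feasible. Along the segment from $P$ to this matrix, the second derivatives in (2.1) are $O(\rho^{-2})$. Therefore
$$F(P+a\Sigma)-F(P)\le-\frac{\varepsilon}2aC_*+O\Big(\frac{a^2}{n\rho^2}\Big)\le-chn\Delta.$$
Since $C\operatorname{tr}P\lesssim n\sqrt\Delta=o(hn\Delta)$, every optimal solution satisfies
$$L_A(P^*)-L_A(P)\ge c_2hn\Delta. \tag{C.1}$$

**Trace.** By concavity, the left side of (C.1) is at most $\langle G,P^*-P\rangle\lesssim C_*(\operatorname{tr}P^*+\operatorname{tr}P)$. Hence $\operatorname{tr}P^*\gtrsim h\Delta^{3/2}$. This proves the trace bound, because $\operatorname{tr}P\asymp\Delta$ and $h\gtrsim1/\sqrt{\log n}$.

**Rank.** Let $k=\lfloor c_3\Delta/\log n\rfloor$ for a small constant $c_3$. Take a uniform grid on $[0,1]$ of mesh $\zeta\asymp h\rho$, with $\zeta\le c_2h\rho/2$. For a feasible $M$ of rank at most $k$, round its off-diagonal entries down and up to this grid, obtaining $\underline M$ and $\overline M$.

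Writing $M=VV^\top$ with $V\in\mathbb R^{n\times k}$, these roundings are determined by the signs of $O(n^2/\zeta)$ quadratic polynomials in $nk$ variables. Warren's bound [26, 22] says that $N$ quadratics in $m\le N$ variables have at most $(O(N/m))^m$ sign patterns. So there are at most $(O(n/(k\zeta)))^{nk}$ roundings.

For each rounding,
$$\exp\frac{L_A(M)-L_A(P)}2\le\prod_{i<j}\Big(\frac{\overline M_{ij}}{P_{ij}}\Big)^{A_{ij}}\Big(\frac{1-\underline M_{ij}}{1-P_{ij}}\Big)^{1-A_{ij}},$$
and the product has expectation at most $e^{n^2\zeta/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$, all such $M$ satisfy
$$L_A(M)-L_A(P)\le n^2\zeta+2nk\log O\Big(\frac n{k\zeta}\Big)+2n. \tag{C.2}$$

The logarithm is $O(\log(1/c_3)+\log(1/\rho)+\log\log n)$. Since $\rho\ge1/n$ and $\sqrt\rho\log(1/\rho)$ is bounded,
$$\log(1/\rho)+\log\log n\lesssim h\log n.$$
For small $c_3$, the right side of (C.2) is therefore less than $c_2hn\Delta$. By (C.1), $\operatorname{rank}P^*>k$.

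**Entrywise error.** Suppose $|P^*_{ij}-P_{ij}|\le\theta\rho$ for all $i\ne j$, with $\theta$ small. Then (2.2) holds, and $Q^*=CI-G+B$, where $B$ has zero diagonal and $|B_{ij}|\lesssim\theta\rho(A_{ij}\rho^{-2}+1)$. The degree bounds give $\|B\|_F^2\lesssim\theta^2nC_*^2$. On the other hand, $B\succeq G-CI$, so Lemma C.1 gives $\|B\|_F^2\gtrsim nC_*^2$. Thus $\theta\gtrsim1$. ∎

## References

1. E. Abbe, J. Fan, K. Wang, and Y. Zhong, *Entrywise eigenvector analysis of random matrices with low expected rank*, Ann. Statist., 48 (2020).
2. A. Athreya et al., *Statistical inference on random dot product graphs: a survey*, J. Mach. Learn. Res., 18 (2018).
3. F. Bach, *Consistency of trace norm minimization*, J. Mach. Learn. Res., 9 (2008).
4. F. Bach, *Sharp analysis of low-rank kernel matrix approximations*, COLT, 2013.
5. A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023).
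6. A. Bhardwaj and V. Narayanan, *Optimal solution ranks in the Max-Cut semidefinite relaxation*, arXiv:2610.34324.
7. S. Bhojanapalli and P. Jain, *Universal matrix completion*, ICML, 2014.
8. P. J. Bickel, Y. Ritov, and A. B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist., 37 (2009).
9. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
10. T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal., 34 (2024); arXiv:2201.05142.
11. E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009).
12. Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan, *Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization*, SIAM J. Optim., 30 (2020).
13. M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, *1-bit matrix completion*, Inf. Inference, 3 (2014).
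14. L. Ding and Y. Chen, *Leave-one-out approach for matrix completion: primal and dual analysis*, IEEE Trans. Inform. Theory, 66 (2020).
15. H. Esfandiari and M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.
16. C. Huang and Y. Gu, *From good starts to optimal inference: generalized latent factor models with missing data*, arXiv:2609.11740.
17. V. Koltchinskii, K. Lounici, and A. B. Tsybakov, *Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion*, Ann. Statist., 39 (2011).
18. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math., 121 (1999).
19. C. Mao, Y. Wu, and J. Xu, *Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture*, arXiv:2602.14998.
20. A. Montanari and S. Sen, *Semidefinite programs on sparse random graphs and their application to community detection*, STOC, 2016.
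21. S. Negahban and M. J. Wainwright, *Estimation of (near) low-rank matrices with noise and high-dimensional scaling*, Ann. Statist., 39 (2011).
22. R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris, 316 (1993).
23. M. Tang and J. R. Cape, *Eigenvector fluctuations and limit results for random graphs with infinite rank kernels*, arXiv:2501.15725.
24. Y. Tian, J. Sun, and Y. He, *Bridging theory and practice: statistical inference for latent space models of networks*, arXiv:2605.08677.
25. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
26. H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).
27. D. Wu, D. Palmer, and D. DeFord, *Maximum a posteriori inference of random dot product graphs via conic programming*, arXiv:2101.02180.
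28. F. Xie and Y. Xu, *Efficient estimation for random dot product graphs via a one-step procedure*, J. Amer. Statist. Assoc., 118 (2023).
29. S. J. Young and E. R. Scheinerman, *Random dot product graph models for social networks*, Algorithms and Models for the Web-Graph, 2007.
30. Y. Zhu, *A graphon approach to limiting spectral distributions of Wigner-type matrices*, Random Structures Algorithms, 56 (2020).
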